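# Near-Optimal Bandwidth and Energy for Over-the-Air Softmax Learning and Gaussian Aggregation under Label Skew

Claude

*Autonomous unpublished manuscript*

***Abstract*—Over-the-air knowledge distillation saves resources in two ways: its messages do not grow with the model, and it assigns one subcarrier to each class. This paper determines, up to logarithmic factors, what each idea can achieve on an equal-gain Gaussian multiple-access channel with noiseless feedback and shared randomness. First, consider softmax classifiers of norm at most $B$ on unit-bounded features, with a fixed number of globally balanced classes split arbitrarily among $K$ devices of equal sample size. For $N$ samples in total, per-device signal-to-noise ratio $\rho$, and sufficiently large $K$ and $N/B^2$, reaching the centralized minimax rate takes $\widetilde\Theta(B\sqrt N(1+1/(K\rho)))$ channel uses in the worst case over model sizes. The scheme weights logits by a shared random projection, and the converse covers all interactive protocols. In contrast, ordinary class-mean distillation, with a dense first layer and independent or fixed initialization, cannot beat the single-device rate in the worst case. Second, consider averaging high-dimensional Gaussian statistics of $M$ classes from many single-class devices, each with $n$ samples and a hard energy cap. With $b$ channel uses per coordinate, between a large constant and $M$, label skew multiplies the required energy by $\widetilde\Theta(\min\{n,M/b\})$.**

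***Index Terms*—Collaborative machine learning, over-the-air computation, knowledge distillation, label skew, minimax bounds.**

## I. Introduction

Collaborative machine learning (CML) lets devices learn from one another's data. When bandwidth and energy are scarce, exchanging model parameters is too expensive. The `Air-CoKD` framework of Zhang et al. [1] therefore exchanges class-averaged logits through over-the-air computation (AirComp). Since devices hold different classes, it gives each class its own subcarrier.

The analysis in [1] bounds each device's local training loss up to an error floor. It leaves three questions open:

- *Cost of pooled accuracy:* Can devices learn as well as if their data were pooled, at a total cost independent of model size? What is the least such cost?
- *Value of class-averaged logits:* Does exchanging them deliver this benefit?
- *Need for class-wise subcarriers:* Is the $M$-fold bandwidth expansion a design choice, or does label skew force it?

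This paper answers these questions for an equal-gain Gaussian channel with feedback. Its contributions are:

1) **A square-root law.** For norm-bounded softmax models with a fixed number of globally balanced classes, we characterize the number of channel uses needed for excess risk $\varepsilon$, between the centralized and single-device rates. Up to a logarithmic factor it is
$$\frac{B^2}{\varepsilon}+\frac{B^4}{nK^2\rho\,\varepsilon^3}$$
for every pattern of missing classes (Theorems 1 and 2). At the centralized rate, this grows as $\sqrt N$.

2) **A limit of class-mean distillation.** For networks of any depth with a dense first layer, initialized independently or at a fixed common value, the worst-case excess risk in high dimension is at least of the single-device order. More devices, more rounds and a better channel do not help (Theorem 3).

3) **A bandwidth–energy product law.** For Gaussian class statistics, many single-class devices and a hard energy cap, bandwidth expansion times energy penalty must be about $M$, unless the penalty is already that of uncoded transmission. A new scheme attains this trade-off up to logarithmic factors (Theorem 4). One subcarrier per class is its minimum-energy endpoint.

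Sections II–IV cover earlier work, background and the model. Section V treats learning, Section VI treats the bandwidth–energy trade-off, and Section VII concludes. Proofs are in the appendices.

## II. Related Works

Class-mean distillation was introduced by Jeong et al. [2]. Itahara et al. [3] observed its weakness on non-IID data. Dubey and Huo [4] proved matching rates for quantized logits on public inputs. Fenoglio et al. [5] exchanged outputs on random inputs and gave a local analysis. These works do not determine the channel cost of reaching pooled accuracy.

For communication nearly independent of dimension, Acharya et al. [6] learned Euclidean-bounded linear models with Lipschitz losses from IID data using $\widetilde O(KN)$ noiseless bits. Rudi and Rosasco [7] showed that about $\sqrt N$ random features suffice in centralized ridge regression. Yue et al. [8] compressed gradients by shared Gaussian projections, an idea we use. Cai et al. [9] sent such projections over the air. Related dimension-free rates arise under differential privacy [10]. We add channel noise and label skew to the statistical problem and prove a converse for all protocols.

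For Gaussian channels, Lee et al. [11] obtained near-optimal non-interactive estimators from IID data, using at least one channel use per parameter. Jha et al. [12] proved a dimension-dependent slowdown for general convex optimization. Nazer and Gastpar [13] computed sums with structured codes. To our knowledge, the product law for label skew has no counterpart in this literature.

Our proofs also borrow feedback refinement [14], the score attack [15], invariance arguments for gradient descent [16], and correlated sampling and rounding [17], [18].

## III. Preliminaries

### A. Class-Mean Distillation

In [1], [2], each device trains its own model. For each class it holds, it uploads the average softmax output on its samples of that class. The parameter server (PS) broadcasts the class-wise averages, which become soft labels for the next local update.

### B. Mathematical Tools

Logarithms are natural. We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\|\cdot\|_*$ for the nuclear norm. We use four known facts.

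**(F1)** [19] If $\mathbb E e^{\lambda g(w,S)}\le e^{\lambda^2v/2}$ for all real $\lambda$ and every fixed $w$, then $\mathbb E g(W,S)\le\sqrt{2vI(W;S)}$. The conditional version follows by Jensen's inequality.

**(F2)** (Sudakov–Fernique [20].) If two separable Gaussian processes have equal means, and the first has no larger increment variances, then its expected supremum is no larger.

**(F3)** [21] Let independent centered Euclidean vectors have norms at most $a$ and total second moment at most $v$. The norm of their sum exceeds $C(\sqrt{vu}+au)$ with probability at most $2e^{-u}$, where $C$ is universal.

**(F4)** (Shannon lower bound.) If $\theta\in\mathbb R^d$ has differential entropy $h(\theta)$, then $I(\theta;\hat\theta)\ge h(\theta)-\frac d2\log(2\pi e\,\mathbb E\|\hat\theta-\theta\|^2/d)$.

## IV. System Model

### A. Channel and Protocols

In channel use $t=1,\dots,T$, the PS receives
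$$Y_t=\sum_{k=1}^K s_{k,t}+Z_t, \tag{1}$$
where the $Z_t$ are independent $\mathcal N(0,1)$ variables. It then broadcasts $Y_t$ without error. All parties share randomness $\omega$, independent of data and noise.

In a *protocol*, $s_{k,t}$ is any measurable function of $\omega$, $Y_1,\dots,Y_{t-1}$ and the data of device $k$. This includes analog, digital and scheduled transmission. We write $Y=(Y_1,\dots,Y_T)$.

### B. Learning Task

There are $M\ge2$ classes with unknown distributions $P_1,\dots,P_M$ on the unit ball of $\mathbb R^q$. The dataset $\mathcal D_k$ contains $n_{k,m}$ samples from $P_m$, and all samples are independent. The counts are known and satisfy
$$\sum_m n_{k,m}=n,\qquad \sum_k n_{k,m}=N/M,\qquad N=Kn.$$
They are otherwise arbitrary, so a device may hold a single class.

Let $p(\cdot)$ be the softmax map and $\ell(z,m)=-\log p_m(z)$. A predictor $f:\mathbb R^q\to\mathbb R^M$ has risk
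$$\mathcal L(f)=\frac1M\sum_m\mathbb E_{x\sim P_m}\ell(f(x),m).$$
We identify $W\in\mathbb R^{M\times q}$ with the predictor $x\mapsto Wx$. For $B\ge1$, the *excess risk* of $f$ is $\mathcal L(f)-\min_{\|W\|\le B}\mathcal L(W)$.

Device $k$ outputs any predictor computed from $(\mathcal D_k,\omega,Y)$. Let $T^*(\varepsilon)$ be the least $T$ such that, for every $q$, some protocol satisfies both conditions below for all $P_1,\dots,P_M$ and all $k$:

- the expected excess risk of device $k$ is at most $\varepsilon$;
- $\mathbb E\sum_t s_{k,t}^2\le\rho T$.

## V. Learning at a Cost Independent of Model Size

### A. Probe-Weighted Logits Aggregation

The scheme keeps the air interface of [1], with one $M$-vector per class. However, all devices evaluate the same model, and each logit residual is multiplied by a shared random projection of its input. Devices also subtract a running estimate of the class mean, so that little energy is spent on what they have in common.

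Set
$$J=\Big\lceil\frac{24B^2}{\varepsilon}\Big\rceil,\qquad \kappa=\frac{K^2\rho}{M^2},\qquad L=\Big\lceil\frac{\log n}{\log\max\{8,\kappa\}}\Big\rceil.$$
Let $r_j=\lceil8/\kappa\rceil$ for $j\le L$, and $r_{L+1}=\lceil80B^2/(n\kappa M\varepsilon^2)\rceil$. Starting from $\sigma_0^2=2$, define
$$a_j^2=\frac{M\rho}{n^2\sigma_{j-1}^2+2n},\qquad \sigma_j^2=\frac{\sigma_{j-1}^2+2/n}{\kappa r_j}. \tag{2}$$

**Algorithm 1.** Set $W_0=0$. For $t=1,\dots,J$:

1) Set $V_t=(1-\alpha_t)W_{t-1}$ with $\alpha_t=2/(t+1)$. Draw a shared probe $u_t\sim\mathcal N(0,I_q)$.
2) For each local sample $(x_i,y_i)$, compute $v_i=(p(V_tx_i)-e_{y_i})\langle u_t,x_i\rangle$, where $e_y$ is the one-hot label.
3) For each class $m$, set $c_m=0$ and run stages $j=1,\dots,L+1$. In stage $j$, every device sends $a_j\sum_i(v_i-c_m)$, summed over its class-$m$ samples, $r_j$ times. With $\bar Y$ the average received vector, everyone updates $c_m\leftarrow c_m+M\bar Y/(a_jN)$.
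4) Set $\gamma_t=\frac1M\sum_mc_m$ and $W_t=V_t-\frac12\gamma_tu_t^{\mathsf T}$.

Every device outputs $W_J$.

Let $F$ be the average loss on the pooled data, and let $G_t=\nabla F(V_t)$.

**Lemma 1.** *Algorithm 1 meets the power constraint. Moreover, $\gamma_t=G_tu_t+\xi_t$, where $\xi_t$ is centered, independent of the data, the probes and earlier rounds, and satisfies $\mathbb E\|\xi_t\|^2\le\nu^2:=\varepsilon^2/(16B^2)$.*

*Proof.* See Appendix A. □

**Lemma 2.** *The expected excess risk of $W_J$ is at most*
$$\frac{8B^2}{J}+\frac{3J\nu^2}{16}+\frac{2\pi MJ}{N}. \tag{3}$$

*Proof.* See Appendix B. □

**Theorem 1.** *In the model of Section IV, if $22B\sqrt{M/N}\le\varepsilon\le1$, then*
$$T^*(\varepsilon)\le\frac{25M^2B^2}{\varepsilon}\Big[1+L\Big(1+\frac8\kappa\Big)\Big]+\frac{2000M^3B^4}{nK^2\rho\,\varepsilon^3}. \tag{4}$$

*Proof.* Since $24B^2/\varepsilon\le J\le25B^2/\varepsilon$, each term of (3) is at most $\varepsilon/3$. The algorithm takes $JM^2\sum_jr_j$ channel uses, which is at most (4). □

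### B. A Converse for All Protocols

Define the scale of the risk attainable from $s$ samples by
$$\varepsilon_s=\frac{\min\{1,B/\sqrt s\}}{1400M^2}.$$

**Theorem 2.** *In the model of Section IV, for every pattern $(n_{k,m})$ and every $0<\varepsilon\le\varepsilon_n$,*
$$T^*(\varepsilon)\ge c\Big[\frac{B^2}{\varepsilon\log(1+K^2\rho)}+\frac{B^4}{nK^2\rho\,\varepsilon^3}\Big], \tag{5}$$
*where $c>0$ depends only on $M$. If $\varepsilon\le\varepsilon_N$, no finite $T$ suffices.*

*Proof.* See Appendix C. □

**Corollary 1.** *Fix $M$. For $22B\sqrt{M/N}\le\varepsilon\le\varepsilon_n$, bounds (4) and (5) differ by a factor $O(\log n+\log(2+K^2\rho))$. In particular, suppose $K$ and $N/B^2$ exceed a constant depending on $M$. Then, up to this factor, the centralized rate $\varepsilon=22B\sqrt{M/N}$ costs*
$$B\sqrt N\Big(1+\frac1{K\rho}\Big)$$
*channel uses.*

*Proof.* Since $\varepsilon\le B/\sqrt n$, we have $B^2/(K^2\rho\varepsilon)\le B^4/(nK^2\rho\varepsilon^3)$. The ratio of the bounds is therefore $O((1+L)\log(2+K^2\rho))$. Substitute the values of $L$ and $\varepsilon$. □

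### C. The Limit of Class-Mean Distillation

Call a protocol *output-based* if it has the following form:

- Device $k$ predicts with $x\mapsto h_k(A_kx;w_k)$, where $A_k$ is a dense first layer and $h_k$ is an arbitrary network.
- It trains $(A_k,w_k)$ by stochastic gradient descent.
- Its losses, mini-batch choices and transmitted symbols depend on its inputs only through its own model's outputs on them. They may also depend on labels and past broadcasts.

For such networks, the methods of [1] and [2] are output-based.

**Theorem 3.** *Consider an output-based protocol whose initial models are either*

*(a) independent across devices, with the columns of $A_k$ IID and independent of $w_k$; or*

*(b) equal to one fixed model.*

*Suppose $q$ exceeds the first-layer widths by at least $8\max\{B^2,B\sqrt n\}$. Then, for every $K$, $T$ and $\rho$, there are class distributions under which device 1 has expected excess risk greater than $\varepsilon_n$.*

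*Proof.* See Appendix D. □

**Remark 1.** *For fixed $M$ and $n\ge B^2$, Algorithm 1 improves on this floor by a factor of order $\sqrt K$. Theorem 3 is a worst-case statement and does not contradict the experiments in [1]. In case (b), the hard distributions depend on the initial model. A common random initialization drawn after the distributions are fixed is not covered.*

## VI. The Bandwidth–Energy Trade-off under Label Skew

Section V treats $M$ as a constant. To see whether a subcarrier per class is needed, we now let $M$ grow and study one aggregation step in a Gaussian model.

Each class is held by $K/M$ devices. Device $k$ holds only class $m(k)$ and observes an $n$-sample average
$$X_k=\theta_{m(k)}+\tau g_k,\qquad \tau=n^{-1/2},$$
where the $g_k\sim\mathcal N(0,I_d)$ are independent and $\|\theta_m\|^2\le d$. The PS wants $\bar\theta=\frac1M\sum_m\theta_m$. The pooled average has mean squared error $d\tau^2/K$.

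Call $(b,\Gamma)$ *achievable* if some protocol over (1) has the following properties:

- It takes at most $bd$ channel uses.
- It obeys $\sum_ts_{k,t}^2\le\Gamma d/K$ for all observations, feedback sequences and $\omega$.
- The PS's estimate $\hat\mu(Y,\omega)$ satisfies $\mathbb E\|\hat\mu-\bar\theta\|^2\le3d\tau^2/K$ for all admissible $\theta_1,\dots,\theta_M$.

Energy $d/K$ is what uncoded transmission of the centered statistics $\tau g_k$ needs to match the sampling error. Thus $b$ is the bandwidth expansion and $\Gamma$ is the energy penalty.

**Theorem 4.** *There are universal constants $c,C>0$ such that the following holds whenever $M\ge2$, $d\ge M\log K$, $K\ge CM^2(n+d^3)$ and $1\le b\le M$.*

*(i) Every achievable pair $(b,\Gamma)$ satisfies*
$$\Gamma\ge c\min\Big\{n,\frac{M}{b\log K}\Big\}.$$

*(ii) The pair*
$$\Big(Cb,\ C\min\Big\{n,\frac Mb\log^2K\Big\}\Big)$$
*is achievable, with at most one round of feedback.*

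*Proof.* See Appendices E and F. □

**Remark 2.** *A penalty $\Gamma<cn$ requires $b\ge cM/(\Gamma\log K)$. For large $n$, a constant penalty therefore needs one subcarrier per class, up to a logarithm, whatever coding and feedback are used. When $n\gg M\log^2K$, part (ii) also uses far less energy than uncoded AirComp at constant bandwidth expansion. The theorem is sharpest when $K$ is polynomial in $M$.*

## VII. Conclusion

On an equal-gain Gaussian channel with feedback, norm-bounded softmax models with a fixed number of classes can be learned at the pooled rate with about $B\sqrt N(1+1/(K\rho))$ channel uses, and no protocol does substantially better. Class-mean distillation misses this rate under the conditions of Theorem 3. In the many-device Gaussian model, label skew imposes a product law between bandwidth and energy.

Three problems remain open: 1) removing the logarithmic gaps; 2) treating unequal and fading gains; and 3) proving the product law with fewer devices and carrying it over to the dependence of $T^*$ on $M$.

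## Appendix A: Proof of Lemma 1

Fix a round and a class $m$, and let $\bar v$ be the mean of $v_i$ over the pooled class. The probe is independent of the data and of $V_t$, and $\|p-e_y\|^2\le2$. Hence $\mathbb E\|v_i\|^2\le2$ and $\mathbb E\|\bar v\|^2\le\sigma_0^2$.

In stage $j$, the transmitted vectors add up to $a_j(N/M)(\bar v-c_m)$. After the update, $c_m-\bar v$ is therefore fresh Gaussian noise with second moment $M^3/(a_j^2N^2r_j)=\sigma_j^2$.

For $j\le L$, we have $\kappa r_j\ge\max\{8,\kappa\}$. Iterating (2) gives $\sigma_L^2\le2/n+2/(7n)\le3/n$. Thus
$$\sigma_{L+1}^2\le\frac5{n\kappa r_{L+1}}\le M\nu^2.$$
Averaging the $M$ independent final errors proves the claim about $\xi_t$.

For the power constraint, let $\mathcal G$ be generated by the probes, the channel noise and the *unordered* pooled sample of each class. By induction, all received signals are $\mathcal G$-measurable. Given $\mathcal G$, the class-$m$ data of device $k$ are a uniform sample without replacement from the pooled class. Its sum has no more variance than under sampling with replacement. So, at the start of stage $j$,
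$$\mathbb E\Big\|\sum_i(v_i-c_m)\Big\|^2\le n_{k,m}^2\sigma_{j-1}^2+2n_{k,m}.$$
By (2), each transmission of $M$ symbols has expected energy at most $M\rho$. □

## Appendix B: Proof of Lemma 2

*Optimization.* Let $W^*$ minimize $\mathcal L$ over $\|W\|\le B$. The Hessian of $\ell$ in $z$ is at most $I/2$, so
$$F(W_t)\le F(V_t)-\tfrac12\langle G_tu_t,\gamma_t\rangle+\frac{\|\gamma_t\|^2}{16N}\sum_i\langle u_t,x_i\rangle^2.$$
Centered jointly Gaussian scalars satisfy $\mathbb E[a^2b^2]\le3\,\mathbb Ea^2\,\mathbb Eb^2$. With Lemma 1, this gives
$$\mathbb EF(W_t)\le\mathbb EF(V_t)-\tfrac14\mathbb E\|G_t\|^2+\nu^2/16.$$
Averaging the tangent inequalities at $V_t$ for $W_{t-1}$ and $W^*$ gives
$$F(V_t)\le(1-\alpha_t)F(W_{t-1})+\alpha_tF(W^*)+\alpha_tB\|G_t\|.$$
Put $\Delta_t=\mathbb E[F(W_t)-F(W^*)]$. Since $\alpha_tB\|G_t\|\le2\alpha_t^2B^2+\|G_t\|^2/8$,
$$\Delta_t+\tfrac18\mathbb E\|G_t\|^2\le(1-\alpha_t)\Delta_{t-1}+2\alpha_t^2B^2+\nu^2/16.$$
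Let $\lambda_t=t(t+1)/(J(J+1))\le1$, so that $\lambda_t(1-\alpha_t)=\lambda_{t-1}$. Multiplying by $\lambda_t$ and summing,
$$\Delta_J+\tfrac18\sum_t\lambda_t\mathbb E\|G_t\|^2\le8B^2/J+J\nu^2/16.$$

For $H=(H_1,\dots,H_J)\in\mathbb R^{M\times J}$, write $W_H=\sum_tH_tu_t^{\mathsf T}$. Then $W_J=W_{\hat H}$ with $\hat H_t=-\lambda_t\gamma_t/2$. Since $\mathbb E\|\gamma_t\|^2\le\mathbb E\|G_t\|^2+\nu^2$,
$$\Delta_J+\tfrac12\mathbb E\|\hat H\|^2\le8B^2/J+3J\nu^2/16. \tag{6}$$

*Generalization.* The probes are independent of the data, so we may symmetrize conditionally on them. We then replace the signs by standard Gaussians $g_i$, using Jensen's inequality. Finally we apply (F2), since $\ell$ is $\sqrt2$-Lipschitz in $z$. With independent $g_i'\sim\mathcal N(0,I_M)$,
$$\begin{aligned}
&\mathbb E\sup_H\big[\mathcal L(W_H)-F(W_H)-\tfrac12\|H\|^2\big]\\
&\quad\le\mathbb E\sup_H\Big[\frac{\sqrt{2\pi}}N\sum_ig_i\,\ell(W_Hx_i,y_i)-\tfrac12\|H\|^2\Big]\\
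&\quad\le\mathbb E\sup_H\Big[\frac{2\sqrt\pi}N\sum_i\langle g_i',W_Hx_i\rangle-\tfrac12\|H\|^2\Big]\\
&\quad=\frac{2\pi}{N^2}\sum_t\mathbb E\Big\|\sum_ig_i'\langle u_t,x_i\rangle\Big\|^2\le\frac{2\pi MJ}N.
\end{aligned}$$
Adding (6) and using $\mathbb EF(W^*)=\mathcal L(W^*)$ gives (3). □

## Appendix C: Proof of Theorem 2

*Hard family.* Put $\delta^2=24M^2\varepsilon$ and $d=\lfloor B^2/(16\delta^2)\rfloor$. The condition $\varepsilon\le\varepsilon_n$ implies
$$\delta\le1/4,\qquad d\ge B^2/(32\delta^2),\qquad n\delta^2\le d/100. \tag{7}$$
Take orthonormal inputs $x_{j,\beta}$ for $j\le d$ and $\beta=\pm1$. Let $\chi_1=1$, $\chi_2=-1$, and $\chi_m=0$ otherwise. For $\theta\in[-\delta,\delta]^d$, define
$$P_m(x_{j,\beta})=\frac{1+\chi_m\beta\theta_j}{2d}.$$
The logits $\log(1+\chi_m\beta\theta_j)$ give the true class posterior. They are realized by a matrix with $\|W\|^2\le16d\delta^2\le B^2$. The excess risk is therefore the average KL divergence from the true posterior to the prediction.

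Given the predictor $f$ of device 1, let $\hat\theta_j$ be $\frac M2(p_1-p_2)(f(x_{j,+1}))$, clipped to $[-\delta,\delta]$. Pinsker's inequality gives
$$\text{excess risk}\ \ge\ \frac{\|\hat\theta-\theta\|^2}{dM^2}. \tag{8}$$
Under any prior on the cube, bounding the KL divergence to the uniform input law by the chi-square divergence gives
$$I(\theta;\mathcal D_1)\le n\delta^2\le d/100. \tag{9}$$
Now let $\theta$ be uniform on the cube. By (8), a successful protocol has $\mathbb E\|\hat\theta-\theta\|^2\le d\delta^2/24$.

*Bandwidth.* By (F4), $I(\theta;\hat\theta)\ge\frac d2\log\frac{96}{2\pi e}\ge0.86d$. The received signal has average power at most $K^2\rho$, so
$$I(\theta;Y\mid\mathcal D_1,\omega)\le\tfrac T2\log(1+K^2\rho).$$
With (9), this yields $T\ge d/\log(1+K^2\rho)$.

*Energy.* Let $S_k$ be the gradient in $\theta$ of the log-likelihood of $\mathcal D_k$. Define the vector $a$ by $a_j=(1-\theta_j^2/\delta^2)\hat\theta_j\in[-\delta,\delta]$. Integration by parts in each $\theta_j$, followed by Cauchy–Schwarz, gives
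$$\sum_k\mathbb E\langle a,S_k\rangle=\frac2{\delta^2}\mathbb E\langle\theta,\hat\theta\rangle\ge2d\Big(\frac13-\frac1{\sqrt{72}}\Big)\ge\frac{2d}5. \tag{10}$$
Each coordinate of $S_k$ has second moment at most $2n/d$. Hence $\mathbb E\langle a,S_1\rangle\le\delta\sqrt{2nd}\le d/5$.

For $k\ne1$, condition on $\theta$, $\omega$ and the other datasets $\mathcal D_{-k}$. Then $a$ is a function of $Y$. Comparing with the law of $Y$ when device $k$ is silent, the chain rule gives
$$I(\mathcal D_k;Y\mid\theta,\omega,\mathcal D_{-k})\le\tfrac12\mathbb E\sum_ts_{k,t}^2\le\rho T/2.$$
For fixed $a$, the variable $\langle a,S_k\rangle$ is a sum of $n$ independent centered terms bounded by $2\delta$. By Hoeffding's lemma and (F1), $\mathbb E\langle a,S_k\rangle\le2\delta\sqrt{n\rho T}$. Thus (10) implies
$$T\ge\frac{d^2}{100\,nK^2\rho\,\delta^2}.$$
The two bounds on $T$, with (7), prove (5).

Finally, if $\varepsilon\le\varepsilon_N$, then $N\delta^2\le d/100$. Applying the second-moment bound to the pooled score bounds the left side of (10) by $\delta\sqrt{2Nd}\le d/5$, a contradiction. □

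## Appendix D: Proof of Theorem 3

Use the family of Appendix C with $\varepsilon=\varepsilon_n$ and $\theta$ uniform on $\{\pm\delta\}^d$. In case (a), take coordinate vectors as inputs. In case (b), take the inputs in the kernel of the initial first layer.

Let $O_\theta$ be the orthogonal map that swaps $x_{j,+1}$ and $x_{j,-1}$ when $\theta_j<0$, and fixes the orthogonal complement of the swapped vectors. It maps data with parameter $(\delta,\dots,\delta)$ to data with parameter $\theta$.

Replacing a device's inputs $x$ by $O_\theta x$, and its first layer $A_k$ by $A_kO_\theta^{\mathsf T}$, leaves its outputs unchanged. Gradient steps preserve this relation, because the first-layer gradient is also multiplied by $O_\theta^{\mathsf T}$. The device therefore responds identically to every broadcast history. In both cases, the replacement also preserves the law of the initialization.

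Devices $2,\dots,K$ can thus be simulated without knowing $\theta$. Hence $I(\theta;\hat\theta)\le I(\theta;\mathcal D_1)\le d/100$. By (F1) with $v=d\delta^4$, we get $\mathbb E\langle\hat\theta,\theta\rangle\le d\delta^2/7$. So $\mathbb E\|\hat\theta-\theta\|^2\ge5d\delta^2/7$, and by (8) the average excess risk exceeds $\varepsilon_n$. □

## Appendix E: Proof of Theorem 4(i)

We show that accuracy forces the received signal to be sensitive to a common shift of the class means in many directions. We then show that limited bandwidth caps this sensitivity. Constants $C$ are universal and may change between lines.

We may assume $\Gamma\le M/(b\log K)$. Put $\mathcal E=\Gamma d/K\le1$ and $\Lambda=bd\log(1+K)$. Then
$$d\le\Lambda\le2Md\log K,\qquad\Gamma\Lambda\le2Md. \tag{11}$$

*Step 1: Prior and coupling.* Let
$$\theta_m=\vartheta_m+\tau h,\qquad h=16\zeta/\sqrt K,$$
where $\vartheta_m\sim\mathcal N(0,I/16)$ and $\zeta\sim\mathcal N(0,I)$ are all independent. Each coordinate of $\theta_m$ has variance at most $1/8$. Since $d\ge2\log K$, a chi-square bound shows that some $\|\theta_m\|^2$ exceeds $d$ with probability at most $K^{-4}$.

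Project $\hat\mu$ onto the ball of radius $\sqrt d$. By Cauchy–Schwarz, the exceptional event contributes at most $CdK^{-2}\le d\tau^2/K$ to the risk. We can therefore fix a value of $\omega$ with Bayes risk at most $4d\tau^2/K$.

Given $(\vartheta,\zeta)$, couple each $X_k$ maximally with $X_k^0\sim\mathcal N(\vartheta_{m(k)},\tau^2I)$, independently over $k$. The two differ with probability at most $\|h\|$, and $\zeta$ is independent of $(\vartheta,X^0)$. From $\hat\mu$ and $\vartheta$, one estimates $\zeta$ with mean squared error at most $d/64$. By (F4),
$$I(\zeta;Y\mid\vartheta,X^0)\ge2d. \tag{12}$$

*Step 2: Linearization.* Let $f_k(x,y)\in\mathbb R^T$ list the symbols of device $k$ for observation $x$ and feedback sequence $y$. Its $t$-th entry depends on $y$ only through $y_1,\dots,y_{t-1}$. With $\varphi$ the standard Gaussian density, $Y$ has conditional density $\varphi(y-\sum_kf_k(X_k,y))$.

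Every entry of the sum is at most $K$ in absolute value. This density is therefore bounded by a fixed function of $y$ with integral at most $(1+K)^T\le e^\Lambda$. Two consequences follow:

- $Y$ carries at most $\Lambda$ nats about the variables generated in Step 1, also conditionally on any of them.
- An event about those variables with probability at most $\pi_0$ for each fixed $y$ has probability at most $e^\Lambda\pi_0$ at $y=Y$.

For an independent $g\sim\mathcal N(0,I_d)$, define
$$A_k(y)=\mathbb E_g\big[f_k(\vartheta_{m(k)}+\tau g,y)\,g^{\mathsf T}\big],\qquad A=\sum_kA_k,$$
$$R(y)=\sum_k\big[f_k(X_k,y)-f_k(X_k^0,y)-A_k(y)h\big].$$
Bessel's inequality gives $\|A_k\|\le\sqrt{\mathcal E}$.

Fix $y$ and condition on $(\vartheta,\zeta)$. The $k$-th summand of $R(y)$ has mean
$$\mathbb E_g\Big[f_k(\vartheta_{m(k)}+\tau g,y)\big(e^{\langle h,g\rangle-\|h\|^2/2}-1-\langle h,g\rangle\big)\Big].$$
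Its norm is at most $3\sqrt{\mathcal E}\|h\|^2$. This follows from Cauchy–Schwarz if $\|h\|\le1$, and from the triangle inequality otherwise.

The centered summands are independent, have norm at most $4\sqrt{\mathcal E}$, and have total second moment at most $4\mathcal EK\|h\|$. Apply (F3) at level $u+\Lambda$, pass to $y=Y$, and integrate over $u$ and $\zeta$. Using (11),
$$\mathbb E\|R(Y)\|^2\le C\mathcal E\big(d^2+\sqrt{Kd}\,\Lambda+\Lambda^2\big)\le Cd\Big(\frac{Md^{3/2}}{\sqrt K}+\frac{M^2d^2\log K}K\Big)\le d. \tag{13}$$
The last step uses the assumed lower bound on $K$, and $\log K\le d$.

*Step 3: Accuracy forces a large nuclear norm.* Put $\tilde A=16A/\sqrt K$ and $w(y)=y-\sum_kf_k(X_k^0,y)$. For an independent $\zeta'\sim\mathcal N(0,I_d)$, let
$$Q(y)=\mathbb E_{\zeta'}\,\varphi\big(w(y)-\tilde A(y)\zeta'\big).$$
By causality, $Q$ is a probability density, and it depends only on $(\vartheta,X^0)$. Gaussian integration gives
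$$Q(y)=\frac{\exp\big(-\frac12\min_z\{\|w-\tilde Az\|^2+\|z\|^2\}\big)}{(2\pi)^{T/2}\det(I+\tilde A^{\mathsf T}\tilde A)^{1/2}}.$$
At $y=Y$, the choice $z=\zeta$ gives $w-\tilde Az=Z+R(Y)$. Causality also gives $\mathbb E\langle Z,R(Y)\rangle=0$. Therefore
$$I(\zeta;Y\mid\vartheta,X^0)\le\mathbb E\log\frac{\varphi(Z)}{Q(Y)}\le\tfrac12\mathbb E\log\det(I+\tilde A^{\mathsf T}\tilde A)+\tfrac d2+\tfrac12\mathbb E\|R(Y)\|^2.$$
Since $\log(1+x^2)\le x$ for $x\ge0$, (12) and (13) imply
$$\mathbb E\|A(Y)\|_*\ge d\sqrt K/8. \tag{14}$$

*Step 4: Bandwidth limits the nuclear norm.* All matrices are now evaluated at $Y$. Draw independent uniform signs $\eta_1,\dots,\eta_M$, and put $D=\sum_k\eta_{m(k)}A_k$. Each class contributes Frobenius norm at most $K\sqrt{\mathcal E}/M$, so
$$\mathbb E\|D\|_*\le\sqrt d\,\mathbb E\|D\|\le K\sqrt{\mathcal Ed/M}.$$

Fix the signs. The matrix $A+D$ is a function of $\Omega=(Y,(\vartheta_m)_{\eta_m=1})$. So is its polar factor $O$, which has operator norm at most 1 and satisfies $\langle O,A+D\rangle=\|A+D\|_*$. It follows that
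$$\|A\|_*\le\langle O,A-D\rangle+3\|D\|_*=2\sum_{k:\,\eta_{m(k)}=-1}\langle O,A_k\rangle+3\|D\|_*. \tag{15}$$

Take a device $k$ whose class $m$ has $\eta_m=-1$. Let $X'=\vartheta_m+\tau g$ with a fresh Gaussian $g$. By (F1),
$$\mathbb E\langle O,A_k\rangle=\mathbb E\langle O^{\mathsf T}f_k(X',Y),g\rangle\le\sqrt{2\mathcal E\,I(g;X',\Omega)}.$$
Moreover,
$$I(g;X',\Omega)=I(g;X')+I(\vartheta_m;\Omega\mid X')\le8d\tau^2+I(\vartheta_m;\Omega).$$
Since the $\vartheta_m$ are independent, Step 2 gives $\sum_{m:\eta_m=-1}I(\vartheta_m;\Omega)\le\Lambda$. Insert these bounds into (15) and average over the signs. By concavity and $\Lambda\ge d$,
$$\mathbb E\|A\|_*\le CK\sqrt{\mathcal E\Big(d\tau^2+\frac\Lambda M\Big)}\le Cd\sqrt K\sqrt{\Gamma\Big(\frac1n+\frac{b\log K}M\Big)}.$$
Comparison with (14) proves (i). □

## Appendix F: Proof of Theorem 4(ii)

The devices of each class first agree on a reference vector near their observations. The PS never needs the individual references, only their sum.

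Let $\lambda=\log K$ and $l=\lceil M\lambda/b\rceil$, so $\lambda\le l\le d$. Split the coordinates into at most $d/l$ blocks, each of size between $l$ and $2l$. Put $\Delta^2=C_1\tau^2l\lambda$.

Below, *with high probability* means with failure probability at most $K^{-11}$. All union bounds involve polynomially many events in $K$, so sufficiently large universal constants $C_1,C_2,C_3$ ensure this.

*Step 1: Correlated rounding.* For each block, draw from $\omega$ a list of $\lceil C_2\lambda\rceil$ independent *trials*. A trial is a unit-intensity Poisson process of points $(z,t)$, with $z$ in the block's coordinate space and $t>0$. Let $w_x$ be the density of $\mathcal N(x,\Delta^2I)$ on that space. A point is *under* a function $w$ if $t\le w(z)$.

Fix a class $m$ and a block. Call the restrictions of $\theta_m$ and of the class's observations its *centers*. With high probability, all centers are within $C\tau\sqrt l$ of each other.

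For centers $x,x',x''$ and $z\sim w_{x''}$, the variable $\log(w_x(z)/w_{x'}(z))$ is then Gaussian, with variance and absolute mean at most $C/(C_1\lambda)$. Also, $\|z-x''\|\le C\Delta\sqrt l$ except with polynomially small probability. Bounding the expected number of exceptional Poisson points shows the following. With high probability, every point under $4\max_xw_x$ satisfies
$$w_x(z)\le2w_{x'}(z),\qquad\|z-x\|\le C\Delta\sqrt l\qquad\text{for all centers }x,x'. \tag{16}$$

Call device $k$ *safe* in a trial if exactly one point is under $2w_{X_k}$, and that point is under $w_{X_k}/2$. Given (16), two facts hold:

- If one device is safe, every device $j$ of its class finds that same point as the unique point under $w_{X_j}$.
- If exactly one point is under $4w_{\theta_m}$, and it is under $w_{\theta_m}/4$, then all devices of the class are safe.

The condition in the second fact has probability $e^{-4}/4$, independently across trials. With high probability, it holds in some trial for every class and block.

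*Step 2: Voting.* Allocate one channel use to each class, block and trial. Safe devices of that class send $a=C_3M\sqrt\lambda/K$. The trial is accepted if the output exceeds $C_3\sqrt\lambda/2$.

With high probability, every noise sample in the protocol is smaller than this threshold in absolute value. Then each class accepts some trial in every block, and every accepted trial has a safe device.

After the feedback, each device takes its point from the first accepted trial of each block and rounds the coordinates to multiples of $\tau$. All devices of class $m$ obtain the same reference $r_m\in\tau\mathbb Z^d$, and $\|X_k-r_m\|^2\le C\Delta^2d$.

Voting takes at most $CM\lambda d/l\le Cbd$ channel uses. Its energy per device is at most $Cda^2\le Cd/K$.

*Step 3: Summing the references.* Device $k$ sends $a\,r_{m(k)}/\tau$ in $d$ channel uses. The output is $C_3\sqrt\lambda$ times the integer vector $\sum_mr_m/\tau$, plus noise. Rounding recovers $\sum_mr_m$ exactly. Since $K\ge M^2\max\{n,\lambda\}$, the energy is at most
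$$Ca^2d(n+l\lambda)\le Cl\lambda d/K.$$

*Step 4: Summing the residuals.* Device $k$ sends $(X_k-r_{m(k)})/(\tau\sqrt K)$ in $d$ channel uses, with energy at most $Cl\lambda d/K$. From the output $Y'$, with noise $Z'$, the PS forms
$$\frac1M\sum_mr_m+\frac{\tau Y'}{\sqrt K}=\frac1K\sum_kX_k+\frac{\tau Z'}{\sqrt K}.$$
The right side has mean squared error $2d\tau^2/K$. The PS projects its estimate onto the ball of radius $\sqrt d$.

A device falls silent if its reference is undefined or its next symbol would exceed the energy cap. This occurs only on the failure event, which adds at most $4dK^{-10}\le d\tau^2/K$ to the error. The protocol therefore takes at most $Cbd$ channel uses with $\Gamma\le Cl\lambda\le C(M/b)\log^2K$.

Finally, running only Step 4 with all $r_m=0$ takes $d$ channel uses and gives $\Gamma\le Cn$. The better of the two schemes proves (ii). □
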